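\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\IRIK}{\mathbb{IRIK}}
\newcommand{\IRIT}{\mathbb{IRIT}}
\newcommand{\LL}{\mathbb{L}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{A Simple Completeness Proof for Rumsfeld Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jie Fan has given strongly complete axiomatizations of the logic of ignorance and Rumsfeld ignorance over all proper bi-frames, over the serial ones, and over the reflexive ones. We prove these three theorems by one finite construction, followed by first-order compactness. In the construction, a state sees another just when it contains the claim that one is ignorant whether the description of the other holds. No completeness result for contingency logic is needed, and there is a single truth lemma, proved by structural induction. As applications, the logics are decidable, and the minimal logic has an axiomatization with finitely many schemas.
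\end{abstract}

\section{Introduction}

One may be ignorant about some matter without knowing that one is. In his study of higher-order ignorance, Fine~\cite{Fine} makes this precise by means of a knowledge operator $K$:
\begin{itemize}
\item[(i)] \emph{ignorance whether} $\phi$, written $I\phi$, is $\neg K\phi\land\neg K\neg\phi$;
\item[(ii)] \emph{Rumsfeld ignorance of} $\phi$, here written $I^R\phi$, is $I\phi\land\neg KI\phi$.
\end{itemize}
Fan~\cite{Fan} takes $I$ and $I^R$ as primitive, and interprets the $K$ of (i) and the $K$ of (ii) by two relations $R\subseteq R^\bullet$. Such structures are called proper bi-frames. The main results of~\cite[Thms.~20, 21 and Sec.~4.2]{Fan} concern two proof systems, recalled below:
\begin{enumerate}
\item[(1)] $\IRIK$ is sound and strongly complete for proper bi-frames.
\item[(2)] $\IRIK$ is sound and strongly complete for serial proper bi-frames.
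\item[(3)] $\IRIT$ is sound and strongly complete for reflexive proper bi-frames.
\end{enumerate}

Formally, $I$ is the contingency operator. The completeness proofs for contingency logic by Humberstone~\cite{Humberstone}, Kuhn~\cite{Kuhn}, and Fan, Wang and van Ditmarsch~\cite{FWD} simulate the missing operator $K$. Kuhn, for instance, treats $\phi$ as known at a maximal consistent set $s$ when $\neg I(\phi\lor\psi)\in s$ for every $\psi$. One then establishes closure properties of the known formulas, and extends them to successors of $s$. The proof of (1) in~\cite{Fan} imports this argument from~\cite[Lemma~2]{Kuhn}, adds a further construction of successors for $I^R$, and joins the two by induction on a lexicographic order built from two measures of complexity. Results (2) and (3) then use two different modifications of the model, each with an induction of its own.\footnote{Ding and Yang~\cite{DY} have since developed a general method for axiomatizing compound modalities. They show that Rumsfeld ignorance, interpreted with one relation, lies outside the class for which the method is designed.}

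We do not simulate $K$. Fix finitely many formulas, and consider the complete descriptions of their truth values. If an agent regards at least two descriptions as possible, then \emph{she regards a description as possible exactly when she is ignorant whether it holds}. Otherwise she is ignorant about none of the formulas, and it does not matter which description, if any, she regards as possible. So $R$ can be read directly off $I$. All the witnesses for $I\phi$ are then found by writing $\phi$ and $\neg\phi$ in conjunctive normal form. One structural induction suffices, and the loops that make the model serial also make it reflexive in the case of $\IRIT$. The price of working with finitely many formulas is an appeal to first-order compactness. This and Lindenbaum's Lemma are the only outside results we use.

Building finite models from state descriptions is a familiar technique for normal modalities; see Kozen and Parikh~\cite{KP} and~\cite[Sec.~4.8]{BRV}. Our point is that, on such descriptions, $I$ can do the work of the diamond. The relation $R^\bullet$ below is a finite version of Fan's~\cite[Def.~16]{Fan}, which in turn draws on the logic of accident~\cite{Steinsvold}. The device of adding loops at endpoints comes from~\cite{Humberstone,FWD}, and is used for (2) in~\cite{Fan}.

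Sec.~\ref{sec.syntax} fixes the language and its semantics. Sec.~\ref{sec.minimal} proves (1), and Sec.~\ref{sec.extensions} proves (2) and (3). Sec.~\ref{sec.applications}, on which these proofs do not depend, derives decidability and a finite axiomatization of the minimal logic. Sec.~\ref{sec.conclusion} concludes.

\section{Syntax and Semantics}\label{sec.syntax}

The definitions in this section are those of~\cite{Fan}. Let $p$ range over a nonempty set $\BP$ of propositional variables.

\begin{definition}[Language]
Formulas are generated by
\[\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid I\phi\mid I^R\phi.\]
The remaining Boolean connectives are abbreviations, and the empty conjunction is $\top$.
\end{definition}

A \emph{bi-frame} $\lr{S,R,R^\bullet}$ is a nonempty set with two binary relations. It is \emph{proper} if $R\subseteq R^\bullet$, and \emph{serial} (\emph{reflexive}) if both relations are. Adding a valuation $V:\BP\to\mathcal{P}(S)$ gives a \emph{bi-model}. We write $R(s)$ for $\{t\mid sRt\}$, and similarly for $R^\bullet$.

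\begin{definition}[Bi-semantics]
In a bi-model $\M=\lr{S,R,R^\bullet,V}$, variables and Boolean connectives have their usual clauses, and
\[
\begin{array}{|lll|}
\hline
\M,s\vDash I\phi&\text{iff}&\M,t\vDash\phi\text{ and }\M,u\nvDash\phi\text{ for some }t,u\in R(s)\\
\M,s\vDash I^R\phi&\text{iff}&\M,s\vDash I\phi\text{ and }\M,t\nvDash I\phi\text{ for some }t\in R^\bullet(s)\\
\hline
\end{array}
\]
\end{definition}

For a class $F$ of bi-frames, $\Gamma\vDash_F\phi$ means that, in bi-models based on members of $F$, the formula $\phi$ is true wherever all of $\Gamma$ is true. A proof system is \emph{strongly complete} for $F$ if $\Gamma\vDash_F\phi$ implies $\vdash\bigwedge\Gamma_0\to\phi$ for some finite $\Gamma_0\subseteq\Gamma$. A formula $\alpha$ is \emph{consistent} if $\nvdash\neg\alpha$. The usual translation argument~\cite[Sec.~2.4]{BRV} allows us to deal with one formula at a time.

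\begin{proposition}\label{prop.compact}
Let $F$ be the class of all, of all serial, or of all reflexive proper bi-frames. If a proof system includes classical propositional logic, and each of its consistent formulas is satisfiable over $F$, then it is strongly complete for $F$.
\end{proposition}

\begin{proof}
The truth clauses translate each formula into a first-order formula with one free variable, in the signature consisting of $R$, $R^\bullet$ and a unary predicate for each $p$. The class $F$ is defined by a first-order sentence. So if $\Gamma\vDash_F\phi$, first-order compactness gives a finite $\Gamma_0\subseteq\Gamma$ with $\Gamma_0\vDash_F\phi$. Then $\bigwedge\Gamma_0\land\neg\phi$ is unsatisfiable over $F$, hence inconsistent.
\end{proof}

\section{Minimal Logic}\label{sec.minimal}

\subsection{Proof system and Soundness}

\begin{definition}[{\cite[Def.~10]{Fan}}]
The system $\IRIK$ has all instances of tautologies, modus ponens, and the following axioms and rules.\footnote{Modus ponens is tacit in~\cite{Fan}. We allow $n=0$ in R-MIX. This adds no theorems to $\IRIK$ or $\IRIT$: the premise $\top\to I\phi$ fails in a one-point reflexive bi-model, so by soundness it is never provable.}
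\[
\begin{array}{ll@{\qquad}ll}
\text{I-Equ}&I\phi\lra I\neg\phi&\text{I-Con}&I(\phi\land\psi)\to I\phi\lor I\psi\\
\text{IR-Equ}&I^R\phi\lra I^R\neg\phi&\text{I-Dis}&I(\phi\lor\psi)\land I(\neg\phi\lor\chi)\to I\phi\\
\text{RI-I}&I^R\phi\to I\phi&\text{MIX}&I\phi\land I(I\phi\lor\chi)\to I^R\phi
\end{array}
\]
\[
\text{R-NI}\ \ \frac{\phi}{\neg I\phi}\qquad
\text{RE-I}\ \ \frac{\phi\lra\psi}{I\phi\lra I\psi}\qquad
\text{RE-RI}\ \ \frac{\phi\lra\psi}{I^R\phi\lra I^R\psi}
\]
\[
\text{R-MIX}\ \ \frac{I\chi_1\land\cdots\land I\chi_n\to I\phi}{(\neg I^R\chi_1\land I\chi_1)\land\cdots\land(\neg I^R\chi_n\land I\chi_n)\to\neg I^R\phi}\quad(n\in\mathbb{N})
\]
\end{definition}

\begin{proposition}\label{prop.sound}
On every proper bi-frame, the axioms of $\IRIK$ are valid and its rules preserve validity.
\end{proposition}

\begin{proof}
The formula $I\phi$ is false at $s$ just when $\phi$ has a constant truth value on $R(s)$. This gives I-Equ, I-Con, R-NI and RE-I, and the clause for $I^R$ then gives IR-Equ, RI-I and RE-RI. If $I(\theta\lor\psi)$ is true at $s$, then $\theta$ fails somewhere in $R(s)$. Taking $\theta=\phi$ and $\theta=\neg\phi$ gives I-Dis. Taking $\theta=I\phi$ gives MIX, since $R\subseteq R^\bullet$. For R-MIX, if each $\neg I^R\chi_i\land I\chi_i$ is true at $s$, then each $I\chi_i$ is true throughout $R^\bullet(s)$. By the premise so is $I\phi$, and hence $I^R\phi$ is false at $s$.
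\end{proof}

\subsection{Completeness}\label{sec.completeness}

Let $\LL$ be $\IRIK$ or an extension of it by axioms. Provability and consistency refer to $\LL$. Fix a consistent formula $\alpha$. Let $\Sigma$ consist of the subformulas of $\alpha$, together with $I\chi$ for each subformula $I^R\chi$. This set is finite and closed under subformulas. Let $\B$ be the set of Boolean combinations of its members.

Call two maximal consistent sets (of the whole language) equivalent if they contain the same members of $\Sigma$, and hence of $\B$. Let $S$ contain exactly one set from each of the finitely many equivalence classes. For $t\in S$, let $\delta_t\in\B$ be the negated description of $t$:
\[\delta_t=\neg\Bigl(\bigwedge_{\sigma\in\Sigma\cap t}\sigma\ \land\bigwedge_{\sigma\in\Sigma\setminus t}\neg\sigma\Bigr).\]
Thus, for $s,t\in S$, we have $\delta_t\in s$ iff $s\neq t$. The members of $S$ serve as the rows of a truth table:

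\begin{fact}\label{fact.table}
If $\phi\in\B$ belongs to every $s\in S$, then $\vdash\phi$.
\end{fact}

\begin{proof}
If $\nvdash\phi$, Lindenbaum's Lemma gives a maximal consistent set omitting $\phi$. Its representative in $S$ omits $\phi$ too.
\end{proof}

In particular, as $\nvdash\neg\alpha$, some member of $S$ contains $\alpha$.

\begin{definition}
The bi-model $\M_\alpha=\lr{S,R,R^\bullet,V}$ is given by
\begin{itemize}
\item $sRt$ iff $I\delta_t\in s$;
\item $sR^\bullet t$ iff $N_s\subseteq t$, where $N_s=\{I\chi\mid I^R\chi\in\Sigma\text{ and }\neg I^R\chi\land I\chi\in s\}\subseteq\Sigma$;
\item $V(p)=\{s\in S\mid p\in s\}$.
\end{itemize}
\end{definition}

If $\phi\in\B$ and $\phi\notin t$, then $\delta_t$ and $\phi\lor\delta_t$ both belong to exactly the states other than $t$. So they are provably equivalent by Fact~\ref{fact.table}, and RE-I yields, for all $\phi\in\B$:
\begin{equation}\tag{$\ast$}
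\text{if }sRt\text{ and }\phi\notin t,\text{ then }I(\phi\lor\delta_t)\in s.
\end{equation}

\begin{proposition}\label{prop.proper}
$\M_\alpha$ is proper, and $R^\bullet$ is reflexive.
\end{proposition}

\begin{proof}
Let $sRt$ and $I\chi\in N_s$. If $I\chi\notin t$, then $I(I\chi\lor\delta_t)\in s$ by $(\ast)$, so $I^R\chi\in s$ by MIX, contradicting $I\chi\in N_s$. Hence $sR^\bullet t$. Reflexivity holds because $N_s\subseteq s$.
\end{proof}

\begin{lemma}\label{lem.clauses}
Let $s\in S$ and $\phi\in\Sigma$.
\begin{itemize}
\item[(a)] $I\phi\in s$ iff $\phi\in t$ and $\phi\notin u$ for some $t,u\in R(s)$.
\item[(b)] If $I^R\phi\in\Sigma$, then: $I^R\phi\in s$ iff $I\phi\in s$ and $I\phi\notin t$ for some $t\in R^\bullet(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fact~\ref{fact.table} gives the conjunctive normal form
\[\vdash\phi\lra\bigwedge\{\delta_u\mid u\in S,\ \phi\notin u\}.\]
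Let $I\phi\in s$. By R-NI the conjunction is nonempty, so by RE-I and repeated use of I-Con we have $I\delta_u\in s$ for one of its conjuncts. That is, $sRu$ and $\phi\notin u$. Since $I\neg\phi\in s$ by I-Equ, the same argument for $\neg\phi$ gives $t$. Conversely, given $t$ and $u$, $(\ast)$ puts $I(\phi\lor\delta_u)$ and $I(\neg\phi\lor\delta_t)$ in $s$, so $I\phi\in s$ by I-Dis.

(b) By RI-I both sides fail unless $I\phi\in s$, so assume $I\phi\in s$. If $I^R\phi\notin s$, then $I\phi\in N_s$, so $I\phi$ belongs to every $t\in R^\bullet(s)$. Conversely, if $I\phi$ belongs to every $t\in R^\bullet(s)$, then $\vdash\bigwedge N_s\to I\phi$ by Fact~\ref{fact.table}. By R-MIX and the definition of $N_s$, we get $\neg I^R\phi\in s$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem.truth}
For $\phi\in\Sigma$ and $s\in S$, we have $\M_\alpha,s\vDash\phi$ iff $\phi\in s$.
\end{lemma}

\begin{proof}
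We use structural induction. The atomic and Boolean cases are immediate. Suppose the equivalence holds for $\phi$ at all states. By Lemma~\ref{lem.clauses}(a), it holds for $I\phi$ at all states. Therefore, by Lemma~\ref{lem.clauses}(b), it also holds for $I^R\phi$, if that formula is in $\Sigma$. So both modal cases follow from the hypothesis for $\phi$ alone.
\end{proof}

\begin{theorem}\label{thm.k}
$\IRIK$ is sound and strongly complete for proper bi-frames.
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. Each consistent $\alpha$ belongs to a state of the proper bi-model $\M_\alpha$, and is true there by Lemma~\ref{lem.truth}. Apply Prop.~\ref{prop.compact}.
\end{proof}

\section{Extensions}\label{sec.extensions}

Let $\M_\alpha^+$ result from $\M_\alpha$ by adding $(s,s)$ to $R$ whenever $R(s)$ is empty. By Prop.~\ref{prop.proper}, $\M_\alpha^+$ is proper and serial. The truth of a formula $I\phi$ requires two distinct $R$-successors, so all such formulas are false at the affected states, both before and after the change. Since $R$ enters the semantics only through $I$, no formula changes its truth value. In particular, $\alpha$ is satisfied in $\M_\alpha^+$.

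\subsection{Serial logic}

Together with Props.~\ref{prop.compact} and~\ref{prop.sound}, the preceding paragraph proves the second result.

\begin{theorem}\label{thm.d}
$\IRIK$ is sound and strongly complete for serial proper bi-frames.
\end{theorem}

\subsection{Reflexive logic}

The system $\IRIT$ extends $\IRIK$ by the axiom
\[\text{I-T}\qquad\phi\land I(\phi\lor\psi)\to I\phi.\]

\begin{theorem}\label{thm.t}
$\IRIT$ is sound and strongly complete for reflexive proper bi-frames.
\end{theorem}

\begin{proof}
If $\phi\land I(\phi\lor\psi)$ is true at $s$ and $sRs$, then $\phi$ is true at one member of $R(s)$, namely $s$, and false at another. With Prop.~\ref{prop.sound}, this gives soundness.

For completeness, take $\LL=\IRIT$. By Prop.~\ref{prop.compact} it is enough that $\M_\alpha^+$ be reflexive. The relation $R^\bullet$ is reflexive, and endpoints have received loops. So suppose that $sRt$ in $\M_\alpha$ with $t\neq s$. Then $\neg\delta_s\notin t$, so $I(\neg\delta_s\lor\delta_t)\in s$ by $(\ast)$. As $\neg\delta_s\in s$, I-T gives $I\neg\delta_s\in s$. By I-Equ, $I\delta_s\in s$, that is, $sRs$.
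\end{proof}

\section{Applications}\label{sec.applications}

The proof of (1)--(3) is now complete. Because its models are finite, it also gives the following.

\begin{corollary}
A formula with $m$ subformulas that is satisfiable over one of the three classes is satisfiable over a member of that class with at most $4^m$ states. Hence $\IRIK$ and $\IRIT$ are decidable.
\end{corollary}

\begin{proof}
By soundness such a formula $\alpha$ is consistent in the corresponding system, and $\M_\alpha^+$ has at most $2^{|\Sigma|}\leq 4^m$ states. To decide whether $\vdash\phi$, search the bi-models within this bound, over the variables of $\phi$, for one satisfying $\neg\phi$.
\end{proof}

The rule R-MIX comprises one schema for each $n$, and Fan~\cite[Sec.~6]{Fan} asks for a finite axiomatization of the minimal logic. A small addition to $\M_\alpha$ provides one. Abbreviate $\neg I^R\chi\land I\chi$ by $J\chi$.

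\begin{proposition}\label{prop.finite}
The theorems of $\IRIK$ are unchanged if R-MIX is replaced by the axiom
\[\text{IR-Dis}\qquad J(\phi\lor\psi)\land J(\neg\phi\lor\chi)\to\neg I^R\phi.\]
\end{proposition}

\begin{proof}
IR-Dis follows from I-Dis by R-MIX. For the converse, since $\IRIK$ is sound, it suffices to satisfy in a proper bi-model each $\alpha$ that is consistent in the new system. Construct $\M_\alpha$ for that system. Sec.~\ref{sec.completeness} applies up to and including Lemma~\ref{lem.clauses}(a), as R-MIX is first used in part (b).

Say that a formula \emph{splits} $X\subseteq S$ if it belongs to some but not all members of $X$. For each $X\subseteq S$ add a new state $w_X$, at which no variable is true, with $R(w_X)=R^\bullet(w_X)=X$. For $s\in S$, let $sR^\bullet w_X$ iff $\chi$ splits $X$ for every $I\chi\in N_s$. The enlarged bi-model is proper.

We repeat the induction of Lemma~\ref{lem.truth} for the states $s\in S$. Only the case $I^R\phi$ changes. By the induction hypothesis and Lemma~\ref{lem.clauses}(a), $I\phi$ is true at $t\in S$ iff $I\phi\in t$, and true at $w_X$ iff $\phi$ splits $X$. By RI-I we may assume $I\phi\in s$. If $I^R\phi\notin s$, then $I\phi\in N_s$, so $I\phi$ is true at all $R^\bullet$-successors of $s$, old and new, and $I^R\phi$ is false at $s$.

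Now let $I^R\phi\in s$. Put $X=\{t\in S\mid\phi\in t\}$ and $Y=S\setminus X$. As $I\phi$ is false at $w_X$ and $w_Y$, we need only show that one of them is in $R^\bullet(s)$. Otherwise there are $\psi,\chi\in\B$ with $J\psi,J\chi\in s$ such that $\psi$ does not split $X$ and $\chi$ does not split $Y$. Negating them if necessary (I-Equ, IR-Equ), we may suppose that $\psi$ belongs to all members of $X$, and $\chi$ to all members of $Y$. By Fact~\ref{fact.table}, $\vdash\psi\lra(\phi\lor\psi)$ and $\vdash\chi\lra(\neg\phi\lor\chi)$. Then RE-I, RE-RI and IR-Dis give $\neg I^R\phi\in s$, a contradiction.
\end{proof}

\section{Concluding words}\label{sec.conclusion}

Defining $sRt$ by $I\delta_t\in s$ gives each characteristic axiom a single task. I-Con finds successors. I-Dis, MIX and I-T, each applied to the observation $(\ast)$, yield respectively the converse half of the clause for $I$, properness, and reflexivity.

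The states added in Prop.~\ref{prop.finite} are irreflexive, so that argument does not give a finite axiomatization of $\IRIT$. We leave this question open, along with the transitive and Euclidean cases raised in~\cite{Fan}.

\begin{thebibliography}{9}

\bibitem{BRV}
P.~Blackburn, M.~de Rijke and Y.~Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{DY}
Y.~Ding and Y.~Yang.
A general theory of propositional modal bundled modalities.
arXiv:2603.26268, 2026.

\bibitem{Fan}
J.~Fan.
Axiomatizing Rumsfeld ignorance.
arXiv:2507.17776, 2025.

\bibitem{FWD}
J.~Fan, Y.~Wang and H.~van Ditmarsch.
Contingency and knowing whether.
\emph{The Review of Symbolic Logic}, 8(1):75--107, 2015.

\bibitem{Fine}
K.~Fine.
Ignorance of ignorance.
\emph{Synthese}, 195(9):4031--4045, 2018.

\bibitem{Humberstone}
I.~L.~Humberstone.
The logic of non-contingency.
\emph{Notre Dame Journal of Formal Logic}, 36(2):214--229, 1995.

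\bibitem{KP}
D.~Kozen and R.~Parikh.
An elementary proof of the completeness of PDL.
\emph{Theoretical Computer Science}, 14(1):113--118, 1981.

\bibitem{Kuhn}
S.~T.~Kuhn.
Minimal non-contingency logic.
\emph{Notre Dame Journal of Formal Logic}, 36(2):230--234, 1995.

\bibitem{Steinsvold}
C.~Steinsvold.
Completeness for various logics of essence and accident.
\emph{Bulletin of the Section of Logic}, 37(2):93--101, 2008.

\end{thebibliography}

\end{document}
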